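\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{eucal}

\newcommand{\R}{\mathbb R}
\newcommand{\uad}{\mathscr U_{\mathsf{ad}}}
\newcommand{\Uad}{U_{\mathsf{ad}}}
\newcommand{\D}{\mathscr D}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\ns}{\mathsf s}
\newcommand{\nr}{\mathsf r}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\Ph}{(\mathbf P_h)}
\newcommand{\Pz}{(\mathbf P_0)}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal Control of Meshed District Heating Networks\\ without a Global Solvability Assumption}
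\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a district heating network with one plant, quasi-stationary hydraulics and bounded demands that stay away from zero. J\"akle, Reichle and Volkwein obtained optimal controls for the space-discretized model on trees, assuming that every admissible control yields a solution on the whole horizon. We remove this assumption and allow cycles, flow reversal and state constraints. For every mesh and horizon, a feasible problem has an optimal solution if its cost is lower semi-continuous, is bounded below and bounds the algebraic variables in $L^2$. For the undiscretized transport equations the same holds under a ramp limit, and without one for a dense $G_\delta$ set of prices. An example shows that exceptional prices occur. For trees with consistent Lipschitz data, ramp-limited heat power, a quadratic cost and no state constraints, the discrete optimal controls solve a feasible undiscretized problem up to a cost error $O(\sqrt h)$.
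\end{abstract}

\section{Introduction}
\label{sec:1}

The pipes of a district heating network store heat, and an operator can use this storage to shift production to cheap hours. The storage ends abruptly, however. A consumer who needs the power $Q$ draws a flow proportional to $Q/(T-\overline T_{\mathsf{out}})$, where $T$ is the arriving and $\overline T_{\mathsf{out}}$ the returned temperature. If the network is discharged too far, this flow blows up and the solution ceases to exist. Saving fuel pushes the control towards this breakdown, so an existence theory for optimal controls has to deal with it.

Krug, Mehrmann and Schmidt \cite{KMS} formulate the control problem for the transport equations on general graphs and solve discretizations of it. Space-discretized models of networks with cycles are used in \cite{Hau,Rein}; see \cite{Meh} for a recent account. On the analytical side, Borsche, Eimer, Garavello and Rossi \cite{BEGR} prove well-posedness of a related mixed ODE--PDE model and obtain optimal controls in special situations. Linn \cite{Linn} studies solvability for networks without loops. For \emph{prescribed} velocities of arbitrary sign, transport on networks is well posed by the work of Roggensack \cite{Rog}, which builds on \cite{Boy,BF,DL}.

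Discretization in space leads to a control problem for differential-algebraic equations (DAEs),
\begin{equation}
\tag{$\mathbf P$}\label{P}
\min J(x,y,u)\quad\text{subject to }u\in\uad\text{ and \eqref{DAE}},
\end{equation}
where, for almost all (f.a.a.) $t\in(t_0,t_f)$,
\begin{equation}
\label{DAE}
\dot x(t)=f(t,x(t),y(t),u(t)),\qquad 0=g(t,x(t),y(t),u(t)),\qquad x(t_0)=x_0.
\end{equation}
The existence theory of \cite{RV} requires growth conditions which the network violates. The closest earlier result is due to J\"akle, Reichle and Volkwein \cite[Theorem~3.9]{JRV}. They solve \eqref{P} for a class of DAEs of index one that contains tree networks. They assume, however, that \emph{every} admissible control produces a solution on all of $[t_0,t_f]$ \cite[Assumption~3.6]{JRV}. If the plant may be switched off, this is false once the demand over the horizon exceeds the initially stored heat; see Section~\ref{sec:5.1}.

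Our network results concern one plant, quasi-stationary hydraulics and bounded demands that stay away from zero. The cost is lower semi-continuous and bounded below, and it may encode state constraints. The cost or the constraints must bound $y$ in $L^2$. The contributions are the following.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:abstract} contains \cite[Theorem~3.9]{JRV}. It needs no Lipschitz condition. It also admits singular algebraic equations and controls that cause a breakdown, provided the cost bounds $\|y\|_{L^2}$ and this norm diverges at every breakdown.
\item[(ii)] The discretized network has the latter property. Hence its control problem is solvable whenever it is feasible, for every topology, mesh and horizon (Theorem~\ref{thm:discrete}).
\item[(iii)] For the undiscretized model we prove uniqueness of states for bounded measurable data. A feasible problem has an optimal control if the heat power or the supply temperature is ramp-limited. Without such a limit it has a unique optimal control for generic prices (Theorem~\ref{thm:pde}).
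\item[(iv)] Consider trees with consistent Lipschitz data, ramp-limited heat power, a quadratic cost and no state constraints. If the undiscretized problem is feasible, then the discrete optimal controls for a small mesh size $h$ are feasible and $O(\sqrt h)$-optimal for it (Theorem~\ref{thm:rate}).
\end{enumerate}

Section~\ref{sec:2} describes the limits of solutions to \eqref{DAE}, and Section~\ref{sec:3} applies this to \eqref{P}. Networks are treated in Section~\ref{sec:4}. The examples in Section~\ref{sec:5} show that neither the bound on $y$ in (ii) nor the genericity in (iii) can be omitted. The longer proofs are given in the appendix.

\section{Solutions to the state equations and their limits}
\label{sec:2}

Fix $t_0<t_f$, an open set $\D\subset\R^{n_x}$, a point $x_0\in\D$ and a compact box $\Uad=[u_{\mathsf a},u_{\mathsf b}]\subset\R^{n_u}$. Let $\uad$ be the set of measurable functions $u:(t_0,t_f)\to\Uad$, and put $\X=W^{1,1}(t_0,t_f;\R^{n_x})$ and $\Y=L^2(t_0,t_f;\R^{n_y})$.

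\begin{assumption}
\label{ass:structure}
There are matrix-valued functions $f_i,g_i$, $i=1,2,3$, on $[t_0,t_f]\times\D$ with the following properties.
\begin{enumerate}
\item[1)] They are measurable in $t$ and continuous in $x$. For each compact $\mathscr C\subset\D$ their norms on $[t_0,t_f]\times\mathscr C$ are bounded by a function $\mu_{\mathscr C}\in L^2(t_0,t_f)$.
\item[2)] F.a.a.\ $t$ and all $x\in\D$, $u\in\Uad$, the equation $g(t,x,y,u)=0$ is equivalent to
\[
g_1(t,x)y+g_2(t,x)u+g_3(t,x)=0,
\]
and it implies $f(t,x,y,u)=f_1(t,x)y+f_2(t,x)u+f_3(t,x)$.
\end{enumerate}
\end{assumption}

The rank of $g_1$ may vary. In a network it drops when the flow through a node stops.

\begin{definition}
\label{def:solution}
\begin{enumerate}
\item[1)] A triple $(x,y,u)$ with $u\in\uad$ is a \emph{solution} on $[t_0,t_1]$ if $x:[t_0,t_1]\to\D$ is absolutely continuous, $y\in L^2(t_0,t_1;\R^{n_y})$, and \eqref{DAE} holds f.a.a.\ $t\in(t_0,t_1)$.
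\item[2)] It is an \emph{escaping solution} on $[t_0,t^*)$, $t^*\le t_f$, if it is a solution on $[t_0,t_1]$ for all $t_1<t^*$ and $x([t_0,t^*))$ lies in no compact subset of $\D$.
\item[3)] Triples $(x^j,y^j,u^j)$ \emph{converge} to $(x,y,u)$ if $x^j\to x$ uniformly and weakly in $\X$, and $(y^j,u^j)\rightharpoonup(y,u)$ in $L^2$.
\end{enumerate}
\end{definition}

The next lemma combines the classical closure argument of optimal control (cf.\ \cite{Ces} and \cite[Lemma~3.8]{JRV}) with stopping times. Its proof is in Appendix~\ref{app:A}.

\begin{lemma}
\label{lem:alternative}
Let Assumption~\ref{ass:structure} hold and let $(x^j,y^j,u^j)$ be solutions on $[t_0,t_f]$. Suppose that \textup{(a)} $(y^j)$ is bounded in $\Y$, or \textup{(b)} $g_1$ is the identity matrix. Then a subsequence converges to a solution on $[t_0,t_f]$, or there is an escaping solution on some interval $[t_0,t^*)$. In case \textup{(a)} the escaping solution can be chosen with $y\in L^2(t_0,t^*;\R^{n_y})$.
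\end{lemma}

\section{The optimization problem}
\label{sec:3}

\subsection{Existence of optimal solutions}

\begin{assumption}
\label{ass:cost}
The cost $J:\X\times\Y\times\uad\to\R\cup\{\infty\}$ is bounded below and sequentially lower semi-continuous for the convergence of Definition~\ref{def:solution}-3).
\end{assumption}

Further constraints are imposed by setting $J=\infty$ where they are violated. This covers all closed convex constraints, such as box constraints and ramp limits. A triple is \emph{feasible} if it is a solution on $[t_0,t_f]$ with finite cost, and a problem is feasible if it has such a triple. We call $J$ \emph{coercive in $y$} if, for each $c\in\R$, the components $y$ of the feasible triples with $J\le c$ are bounded in $\Y$.

\begin{theorem}
\label{thm:abstract}
Let Assumptions~\ref{ass:structure} and \ref{ass:cost} hold and let \eqref{P} be feasible. Then \eqref{P} has an optimal solution in each of the following cases.
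\begin{enumerate}
\item[\textup{(a)}] $J$ is coercive in $y$, and $\int_{t_0}^{t^*}|y|^2\dd t=\infty$ for every escaping solution.
\item[\textup{(b)}] $g_1$ is the identity matrix, and there is no escaping solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:alternative} to a minimizing sequence. In both cases the second alternative is excluded. Thus a subsequence converges to a solution on $[t_0,t_f]$, which is optimal by lower semi-continuity.
\end{proof}

\begin{remark}
In \cite{JRV} the algebraic equation is resolved as $y=\mathsf y_1(t,x)u+\mathsf y_2(t,x)$, so Assumption~\ref{ass:structure} holds with $g_1$ the identity. The Lipschitz conditions imposed there give uniqueness, and then \cite[Assumption~3.6]{JRV} rules out escaping solutions. Hence \cite[Theorem~3.9]{JRV} is contained in case (b). For networks we will use case (a).\hfill$\Diamond$
\end{remark}

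\subsection{Generic prices}

For a price $\omega\in L^\infty(t_0,t_f;\R^{n_u})$ let $J_\omega=J+\int_{t_0}^{t_f}\omega\cdot u\dd t$. Lower bounds, lower semi-continuity and coercivity carry over from $J$ to $J_\omega$. The idea of solving non-convex problems for generic data is classical; see, e.g., \cite{Bar}. We use the following case of Stegall's variational principle \cite{Ste}, \cite[Chapter~5]{Phe}.

\begin{theorem}[Stegall]
\label{thm:stegall}
Let $\mathscr C\neq\emptyset$ be a weakly compact convex subset of a Banach space $E$, and let $\phi:\mathscr C\to\R$ be norm lower semi-continuous and bounded below. Then there are $\eta\in E^*$ of arbitrarily small norm such that every minimizing sequence of $\phi+\eta$ converges in norm.
\end{theorem}

\begin{lemma}
\label{lem:generic}
Let $\mathscr F$ be any non-empty set of triples with controls in $\uad$, and let $J:\mathscr F\to\R$ be bounded below. For all $\omega$ in a dense $G_\delta$ subset of $L^\infty$, the controls of all minimizing sequences of $J_\omega$ converge in $L^2$ to one and the same limit.
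\end{lemma}

\begin{proof}
On $\uad$, convergence in $L^1$ and in $L^2$ coincide. Let $G_\ell$ consist of those $\omega$ for which, for some $\varepsilon>0$, the controls of the triples with $J_\omega<\inf J_\omega+\varepsilon$ form a set of $L^1$-diameter at most $1/\ell$. As $\uad$ is bounded, $G_\ell$ is open. Interlacing minimizing sequences shows that $\bigcap_\ell G_\ell$ is exactly the set of prices with the asserted property.

To prove density, fix $\omega$. Let $\phi_0(u)$ be the infimum of $J_\omega$ over the triples with control $u$, truncated from above at $\inf J_\omega+1$. Let $\phi$ be its lower semi-continuous envelope on $\uad$, which is a weakly compact convex subset of $L^1$. Take $\eta$ from Theorem~\ref{thm:stegall}, so small that $|\int\eta\cdot u\dd t|\le1/2$ on $\uad$. Then $\inf(\phi+\eta)=\inf(\phi_0+\eta)=\inf J_{\omega+\eta}$. The controls of a minimizing sequence of $J_{\omega+\eta}$ therefore form a minimizing sequence of $\phi+\eta$, and so they converge.
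\end{proof}

The prices with a positive lower bound form an open subset of $L^\infty$, so the conclusion is also generic among them.

\section{Network Optimization}
\label{sec:4}

\subsection{The model}

The network is a finite directed graph without self-loops. It has two connected components, the \emph{forward part} and the \emph{return part}, and both may contain cycles. The forward part contains the plant outlet $\ns$ and the consumer inlets $a_1,\dots,a_K$. The return part contains the plant inlet $\nr$ and the consumer outlets $b_1,\dots,b_K$. These $2K+2$ \emph{terminal nodes} are distinct and have degree one. The pipe $e_k$ at $a_k$ is oriented towards $a_k$.

A pipe $e$ from node $e_-$ to node $e_+$ is parametrized by volume, $\xi\in(0,V_e)$, and $\Omega$ is the disjoint union of these intervals. Its volume flow $q_e(t)$ may have either sign. The flow from $e$ into an end node $n$ is $q_{e,n}=\pm q_e$ for $n=e_\pm$, and $v^\pm=\max\{\pm v,0\}$. The consumer flows are $w_k=q_{e_k}$, and $w=\sum_kw_k$.

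Temperatures are scaled as $\theta=c_p\rho(T-T_{\mathsf{ext}})$, with constant heat capacity $c_p$, density $\rho$ and ground temperature $T_{\mathsf{ext}}$. In this scale $\delta$ is the temperature returned by the consumers, $\tau_n$ is the temperature at node $n$, and $\theta_{e,n}$ is the temperature at the end $n$ of pipe $e$. The hydrostatic pressure relative to the plant is absorbed in the node pressures $p_n$.

The algebraic variable is $y=(q,p,\tau)$. The control $u=(P_p,P_w,P_g)$ consists of the pump power and two heat sources, and $P=P_w+P_g$ is the heat power. F.a.a.\ $t$ and all $n,e,k$ we require
\begin{subequations}
\label{alg}
\begin{align}
&\textstyle\sum_{e\ni n}q_{e,n}=d_n,\label{mass}\\
&p_{e_-}-p_{e_+}=R_eq_e|q_e|,\label{friction}\\
&p_\nr=p_d,\qquad w(p_\ns-p_\nr)=P_p,\label{pump}\\
&\textstyle\sum_{e\ni n}q_{e,n}^+(\theta_{e,n}-\tau_n)=0,\label{mix}\\
&w_k^+(\tau_{a_k}-\delta)=Q_k,\qquad\tau_{b_k}=\delta,\label{consumer}\\
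&w(\tau_\ns-\tau_\nr)=P.\label{plant}
\end{align}
\end{subequations}
Here $d_{a_k}=-d_{b_k}=w_k$, $d_\nr=-d_\ns=w$, and $d_n=0$ at all other nodes. Throughout, the data satisfy $V_e,R_e,\delta>0$, $u_{\mathsf a}\ge0$ and $p_d\in L^2(t_0,t_f)$. The demands are measurable with $0<\underline Q\le Q_k\le\overline Q$, so that \eqref{consumer} forces $w_k>0$. We are also given cooling rates $\kappa_e\ge0$ and an initial temperature $0\le\theta^0\in L^\infty(\Omega)$.

The following fact belongs to the classical theory of monotone networks; cf.\ \cite{Duf}.

\begin{lemma}
\label{lem:hydraulics}
Given $w_1,\dots,w_K$, the equations \eqref{mass}, \eqref{friction} have a solution. The flow $q$ is unique, and $p$ is unique up to a constant on each part. Two solutions satisfy $|q_e-\tilde q_e|\le\sum_k|w_k-\tilde w_k|$ for all $e$.
\end{lemma}

\begin{proof}
The $d_n$ sum to zero on each part, so \eqref{mass} defines a non-empty affine space. Equation \eqref{friction} is the Lagrange condition for minimizing the strictly convex, coercive function $\sum_eR_e|q_e|^3/3$ on it. This gives existence and uniqueness. The difference $q_e-\tilde q_e$ has the sign of the drop of $p-\tilde p$ along $e$. Hence the flow $q-\tilde q$ contains no directed cycle and is a sum of flows along paths from its sources to its sinks. In either part its sources have total strength at most $\sum_k|w_k-\tilde w_k|$.
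\end{proof}

The main example of a cost is, as in \cite{JRV},
\begin{equation}
\label{quadratic}
\int_{t_0}^{t_f}\omega\cdot u+\frac\alpha2\|\theta-\theta_d\|_{L^2(\Omega)}^2+\frac\beta2|y-y_d|^2+\frac\gamma2|u-u_d|^2\dd t
\end{equation}
with $\alpha,\beta,\gamma\ge0$ and square integrable targets. It is coercive in $y$ if $\beta>0$ or if box constraints on $y$ are added.

\subsection{The discretized network}

Divide pipe $e$ into $N_e$ cells of volume $h_e=V_e/N_e$ and let $h=\max_eh_e$. The upwind scheme is
\begin{equation}
\label{upwind}
h_e\dot x_{e,i}=q_e^+(x_{e,i-1}-x_{e,i})+q_e^-(x_{e,i+1}-x_{e,i})-h_e\kappa_ex_{e,i},\qquad i=1,\dots,N_e,
\end{equation}
with $x_{e,0}=\tau_{e_-}$ and $x_{e,N_e+1}=\tau_{e_+}$. In \eqref{mix}, $\theta_{e,n}$ is the value of the cell next to $n$. We identify $x$ with a piecewise constant function on $\Omega$. The initial value $x_0$ consists of the cell averages of $\theta^0$ and is assumed to lie in
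\[
\D=\{x\mid x_{e_k,N_{e_k}}>\delta\text{ for }k=1,\dots,K\}.
\]
We write $\Ph$ for problem \eqref{P} with the DAE \eqref{alg}, \eqref{upwind}. On trees this is the system of \cite[Section~4]{JRV} in rescaled variables, when the two pipes at each consumer have equal cross-sections.

\begin{lemma}
\label{lem:network}
The DAE \eqref{alg}, \eqref{upwind} has the following properties.
\begin{enumerate}
\item[\textup{1)}] It satisfies Assumption~\ref{ass:structure}.
\item[\textup{2)}] It reduces to $\dot x=F(t,x)+P(t)\mathsf b$, where $\mathsf b$ is constant and $F$ is bounded and Lipschitz in $x$ on compact subsets of $\D$, uniformly in $t$. In particular, $x$ is determined by $u$.
\item[\textup{3)}] Every solution satisfies $x\ge0$ and
\begin{equation}
\label{balance}
\int_\Omega x(t)\dd\xi\le\int_\Omega\theta^0\dd\xi+\int_{t_0}^t\Big(P-\sum_kQ_k\Big)\dd s.
\end{equation}
\item[\textup{4)}] Every escaping solution satisfies $\int_{t_0}^{t^*}w_k^2\dd t=\infty$ for some $k$.
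\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{mix} at $a_k$ and \eqref{consumer} we have $w_k=Q_k/z_k$ with $z_k=x_{e_k,N_{e_k}}-\delta$. Lemma~\ref{lem:hydraulics} gives $q=\mathsf q(t,x)$, where $\mathsf q$ is measurable in $t$, and locally bounded and locally Lipschitz in $x$ uniformly in $t$. We keep the equation $q=\mathsf q(t,x)$ and replace $q$ by $\mathsf q(t,x)$ in \eqref{alg} and \eqref{upwind}. The resulting equivalent system is affine in $(y,u)$, and its coefficients are as required.

2) The node temperatures enter \eqref{upwind} only through the products $q_{e,n}^-\tau_n$. Such a product equals $w_k\delta$ at $b_k$. At $\ns$ it equals $w\tau_\nr+P$, where $\tau_\nr$ is a cell value. At every other node $d_n\ge0$, so that $q_{e,n}^-\le c_n:=\sum_{e'\ni n}q_{e',n}^+$, and \eqref{mix} gives
\begin{equation}
\label{weights}
q_{e,n}^-\tau_n=\sum_{e'\ni n}\frac{q_{e,n}^-\,q_{e',n}^+}{c_n}\,\theta_{e',n},
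\end{equation}
read as $0$ if $c_n=0$. The function $(a,b,c)\mapsto ab/c$ is Lipschitz on the convex cone $\{0\le a,b\le c\}$, since its partial derivatives are bounded by one there. This proves 2).

3) Regard the flows of a solution as given functions of time. By the formulas in step 2), $x$ solves a linear system with non-negative off-diagonal coefficients and a non-negative source. Hence $x\ge0$, and $\tau_n\ge0$ whenever some $q_{e,n}^-$ is positive. Summing \eqref{upwind} over all cells and using \eqref{alg}, we obtain
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega x\dd\xi\le\sum_{e,n}\big(q_{e,n}^-\tau_n-q_{e,n}^+\theta_{e,n}\big)=-\sum_nd_n\tau_n=P-\sum_kQ_k.
\]

4) The water entering the last cell of $e_k$ has non-negative temperature. Thus
\[
\dot z_k\ge-\Big(\frac{w_k}{h_{e_k}}+\kappa_{e_k}\Big)(z_k+\delta),
\]
and $1/z_k\le w_k/\underline Q$ yields
\[
-\frac{\mathrm d}{\mathrm dt}\log z_k\le\Big(\frac{w_k}{h_{e_k}}+\kappa_{e_k}\Big)\Big(1+\frac{\delta w_k}{\underline Q}\Big).
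\]
If all $w_k$ belong to $L^2(t_0,t^*)$, then all $z_k$ are bounded away from zero. By 3), $x$ is bounded. So $x$ stays in a compact subset of $\D$.
\end{proof}

\begin{theorem}
\label{thm:discrete}
Let $J$ satisfy Assumption~\ref{ass:cost} and be coercive in $y$. For every network as above, every mesh and every horizon, $\Ph$ has an optimal solution if it is feasible. For all $\omega$ in a dense $G_\delta$ subset of $L^\infty$, the optimal control for the cost $J_\omega$ is then unique.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:network}-1) and -4), Theorem~\ref{thm:abstract}-(a) applies to $J$ and to each $J_\omega$. Uniqueness follows from Lemma~\ref{lem:generic}, applied to constant minimizing sequences.
\end{proof}

\subsection{The undiscretized network}

We now replace \eqref{upwind} by
\begin{equation}
\label{transport}
\partial_t\theta_e+q_e(t)\,\partial_\xi\theta_e=-\kappa_e\theta_e,\qquad q_{e,n}^-(\theta_{e,n}-\tau_n)=0,\qquad\theta(t_0)=\theta^0.
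\end{equation}
Boundary values are provided by the following case of Boyer's trace theorem \cite{Boy,BF}; see \cite[Theorem~2]{Rog} for this formulation.

\begin{theorem}[Boyer]
\label{thm:boyer}
Let $q_e\in L^1(t_0,t_1)$, and let $\theta_e$ be a bounded distributional solution of the first equation in \eqref{transport}. Then $\theta_e\in C([t_0,t_1];L^2(0,V_e))$. There are bounded traces $\theta_{e,n}$, unique a.e.\ on $\{q_e\ne0\}$, such that
\begin{equation}
\label{renorm}
\begin{aligned}
\Big[\int_0^{V_e}\Phi(\theta_e)\varphi\dd\xi\Big]_{t'}^{t''}
&=\int_{t'}^{t''}\!\!\int_0^{V_e}\Phi(\theta_e)(\partial_t\varphi+q_e\partial_\xi\varphi)-\kappa_e\theta_e\Phi'(\theta_e)\varphi\dd\xi\dd t\\
&\quad-\int_{t'}^{t''}\sum_{n=e_\pm}q_{e,n}\Phi(\theta_{e,n})\varphi(t,n)\dd t
\end{aligned}
\end{equation}
for all $\Phi\in C^1(\R)$, all Lipschitz functions $\varphi(t,\xi)$ and all $t_0\le t'\le t''\le t_1$.
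\end{theorem}

We set the traces to zero where $q_e=0$.

\begin{definition}
\label{def:pde}
A triple $(\theta,y,u)$ with $u\in\uad$ is a \emph{solution} on $[t_0,t_1]$ if $\theta$ is bounded, $y$ is square integrable, and \eqref{alg}, \eqref{transport} hold with these traces. Triples $(\theta^j,y^j,u^j)$ \emph{converge} to $(\theta,y,u)$ if the $\theta^j$ are uniformly bounded, $\theta^j(t)\to\theta(t)$ in $L^2(\Omega)$ for every $t$, and $(y^j,u^j)\rightharpoonup(y,u)$ in $L^2$.
\end{definition}

We denote the corresponding control problem by $\Pz$. Feasibility and coercivity are defined as before. The next two results are proved in Appendix~\ref{app:B}. Both use that, for a short time, a consumer only receives water which is already in its pipe.

\begin{theorem}
\label{thm:state}
Let $u\in\uad$.
\begin{enumerate}
\item[\textup{1)}] Two solutions on $[t_0,t_1]$ have the same $\theta$, $q$ and $p$. They have the same $\tau_n$ whenever water flows through $n$.
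\item[\textup{2)}] Let $0<\varepsilon\le\min_kV_{e_k}$, and let $\theta^0_{e_k}\ge\delta+\varepsilon$ on $(V_{e_k}-\varepsilon,V_{e_k})$ for all $k$. Then a solution exists on $[t_0,\min\{t_0+\Delta,t_f\}]$, where $\Delta>0$ depends only on $\varepsilon$, $\delta$, $\overline Q$ and the $\kappa_e$.
\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:compact}
Let $(\theta^j,y^j,u^j)$ be solutions on $[t_0,t_f]$ with $(y^j)$ bounded in $\Y$. If $(P^j)$ or $(\tau_\ns^j)$ converges strongly in $L^2(t_0,t_f)$, then a subsequence of the triples converges to a solution on $[t_0,t_f]$.
\end{lemma}

\begin{theorem}
\label{thm:pde}
Let $J$ be bounded below, coercive in $y$, and sequentially lower semi-continuous for the convergence of Definition~\ref{def:pde}. Let $\Pz$ be feasible.
\begin{enumerate}
\item[\textup{1)}] If the constraints include a ramp limit $|\dot P|\le\Lambda$ or $|\dot\tau_\ns|\le\Lambda$, then $\Pz$ has an optimal solution.
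\item[\textup{2)}] With or without such a limit, the problem with cost $J_\omega$ has exactly one optimal control for all $\omega$ in a dense $G_\delta$ subset of $L^\infty$. The controls of every minimizing sequence converge to it in $L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a minimizing sequence, $(y^j)$ is bounded in $\Y$. In case 1), the functions $P^j$ or $\tau_\ns^j$ are uniformly Lipschitz and bounded in $L^2$, so a subsequence converges uniformly. In case 2) we take $\omega$ from Lemma~\ref{lem:generic}. Then $(u^j)$ converges in $L^2$, and the limit does not depend on the sequence. In both cases Lemma~\ref{lem:compact} provides a limit solution, which is optimal by lower semi-continuity.
\end{proof}

\begin{remark}
A ramp limit on the supply temperature and boxes for the node pressures and temperatures are part of the problem posed in \cite{KMS}. By \eqref{friction} these boxes bound $y$. Thus part 1) applies to that problem when the acceleration of the water is neglected and the terminal nodes have degree one.\hfill$\Diamond$
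\end{remark}

\subsection{Convergence of the discrete optimal controls}

\begin{assumption}
\label{ass:tree}
\begin{enumerate}
\item[1)] Both parts are trees whose leaves are the terminal nodes.
\item[2)] The functions $Q_k$ and $\theta^0_e$ are Lipschitz. The data are \emph{consistent}: at $t=t_0$ the end values of $\theta^0$ satisfy \eqref{mass}, \eqref{mix}--\eqref{plant} and the boundary condition in \eqref{transport} for some $q$, $\tau$ and $P=P_0$.
\item[3)] The cost is \eqref{quadratic} with $\beta>0$. Besides $u\in\uad$, the only constraints are $P(t_0)=P_0$ and $|\dot P|\le\Lambda$.
\end{enumerate}
\end{assumption}

The following estimate is proved in Appendix~\ref{app:C}.

\begin{lemma}
\label{lem:error}
Under Assumption~\ref{ass:tree}, for every $B>0$ there are $C,h_0>0$ with the following property. Let $u$ satisfy the constraints, and let $(\theta,y,u)$ be a solution on $[t_0,t_1]$ with $\|w\|_{L^2(t_0,t_1)}\le B$. Then:
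\begin{enumerate}
\item[\textup{1)}] $|\theta|,|\tau|\le C$ and $1/C\le w_k\le C$, and the solution extends to $[t_0,\min\{t_1+1/C,t_f\}]$.
\item[\textup{2)}] For $h\le h_0$ the discrete solution $(x^h,y^h,u)$ exists on $[t_0,t_1]$, and there
\[
\|x^h-\theta\|_{L^\infty}+\|y^h-y\|_{L^\infty}\le C\sqrt h.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:rate}
Let Assumption~\ref{ass:tree} hold and let $\Pz$ be feasible. There are $C,h_0>0$ such that for $h\le h_0$ problem $\Ph$ has an optimal control and
\[
|\min\Ph-\min\Pz|\le C\sqrt h.
\]
Every optimal control $u_h$ of $\Ph$ is feasible for $\Pz$, with cost at most $\min\Pz+C\sqrt h$. Every weak $L^2$ accumulation point of $u_h$ as $h\to0$ is optimal for $\Pz$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:pde}-1), $\Pz$ has an optimal control $u^*$, with cost $J^*$. Since $\beta>0$, there is a $B$ such that $J\le J^*+1$ implies $\|w\|_{L^2}\le B-1$ in either model. Whenever Lemma~\ref{lem:error} applies with this $B$ and $t_1=t_f$, the two costs of the control differ by at most $C\sqrt h$. Hence, for small $h$, the control $u^*$ is feasible for $\Ph$ with cost at most $J^*+C\sqrt h\le J^*+1$. By Theorem~\ref{thm:discrete} there is an optimal control. For any such control $u_h$, the discrete flow satisfies $\|w^h\|_{L^2}\le B-1$.

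Let $t_1$ be the supremum of the times $t$ such that the undiscretized solution for $u_h$ exists on $[t_0,t]$ with $\|w\|_{L^2(t_0,t)}\le B$. Theorem~\ref{thm:state} gives $t_1>t_0$. By Lemma~\ref{lem:error}-1) the solution exists up to $t_1$, and beyond it if $t_1<t_f$. By Lemma~\ref{lem:error}-2),
\[
\|w\|_{L^2(t_0,t_1)}\le B-1+C\sqrt h<B
\]
for small $h$. Thus $t_1=t_f$. The undiscretized cost of $u_h$ lies between $J^*$ and $\min\Ph+C\sqrt h$, which proves both estimates. In particular, the $u_h$ give minimizing sequences for $\Pz$. The last claim follows from the ramp limit, Lemma~\ref{lem:compact} and lower semi-continuity.
\end{proof}

We make no claim about convergence for networks with cycles or under state constraints.

\section{Examples}
\label{sec:5}

\subsection{Example 1: Long horizons}
\label{sec:5.1}

Let $u_{\mathsf a}=0$ and $K\underline Q(t_f-t_0)>\int_\Omega\theta^0\dd\xi$. By \eqref{balance}, the admissible control $u=0$ has no discrete solution on $[t_0,t_f]$. So \cite[Assumption~3.6]{JRV} fails for every network and every mesh. The feasibility required in our theorems can nevertheless hold for all horizons.

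To see this, let the forward part be a tree whose leaves are the terminal nodes, oriented away from $\ns$. Let $K_e$ be the number of consumers supplied through $e$. For $M>\delta$ set $\underline q_e=K_e\underline Q/(M-\delta)$. Let $\underline\theta$ be the continuous function on this tree with $\underline\theta(\ns)=M$ and $\underline q_e\partial_\xi\underline\theta_e=-\kappa_e\underline\theta_e$. Its minimum is
\[
\theta_{\min}=M\ee^{-(M-\delta)L},\qquad L=\max_k\sum_{e\text{ between }\ns\text{ and }a_k}\frac{\kappa_eV_e}{K_e\underline Q}.
\]
Some $M$ gives $\theta_{\min}>\delta$ exactly if $\delta L<1$. This condition compares the heat losses $\kappa_eV_e\delta$ with the minimal demands.

\begin{lemma}
\label{lem:feasible}
Let $\theta_{\min}>\delta$, let $\theta^0\le M$ on $\Omega$, and let $\theta^0\ge\underline\theta$ on the forward part. Suppose that $\Uad$ permits every heat power in $[0,K\overline QM/(\theta_{\min}-\delta)]$. Then, for every $t_f$, the undiscretized model and each of its discretizations have a solution on $[t_0,t_f]$ for some $u\in\uad$.
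\end{lemma}

\begin{proof}
Replace \eqref{plant} by $\tau_\ns=M$. As in Lemma~\ref{lem:network}, the discrete system is locally solvable and obeys the comparison principle once the flows are frozen. Hence $0\le x\le M$, which implies $q_e\ge\underline q_e$ on the forward part. For such flows the values $\underline x_{e,i}=\underline\theta_e(ih_e)$ form a subsolution, because
\[
q_e(\underline x_{e,i-1}-\underline x_{e,i})\ge\underline q_e\big(\ee^{\kappa_eh_e/\underline q_e}-1\big)\underline x_{e,i}\ge h_e\kappa_e\underline x_{e,i}.
\]
So $x\ge\underline x\ge\theta_{\min}$ on the forward part, and the solution is global.

For the undiscretized model we use the construction in the proof of Theorem~\ref{thm:state}-2), with $\tau_\ns=M$. Its flows satisfy $w_k\ge\underline Q/(M-\delta)$. The upwind approximations used there obey the bounds just shown, and so do their weak limits. The construction can therefore be repeated with a fixed step $\Delta$.

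In both cases $P=w(M-\tau_\nr)$ lies in the stated interval and satisfies \eqref{plant}.
\end{proof}

For these data and the cost \eqref{quadratic} with $\beta>0$, Theorem~\ref{thm:discrete} yields an optimal control on every horizon.

The same data show that coercivity cannot be omitted. Take the long horizon above and $J=\int\omega\cdot u\dd t$ with positive prices and no further constraints. A feasible control $u$ is not zero. By Lemma~\ref{lem:network}-2) and continuous dependence, $(1-\varepsilon)u$ is feasible for small $\varepsilon>0$, and it is cheaper. So $\Ph$ has no optimal solution.

\subsection{Example 2: Two consumers and no optimal control}

Here we show that Theorem~\ref{thm:pde}-2) does not extend to all prices. Rapid oscillations can send different mean temperatures into two pipes which leave the same perfectly mixing node.

Let $[t_0,t_f]=[0,5]$, $\kappa_e=0$, $R_e=\delta=Q_1=Q_2=1$, $p_d=0$ and $\Uad=[0,8]^3$. A pipe of volume $2$ leads from $\ns$ to a node $n$. From there, the pipes $e_1$ and $e_2$ of volumes $2$ and $3$ lead to the consumers. The return part has the same shape, with all volumes equal to $6$, and $e_k'$ is its pipe at $b_k$. Let $\theta^0=2$ on the forward part and $\theta^0=0$ on the return part. We track the heat contents $H_k=\int_{e_k}(\theta-1)\dd\xi$ and $G_k=\int_{e_k'}\theta\dd\xi$ with the convex continuous cost
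\[
J=\int_0^5\Big(H_1-2-\tfrac14(t-4)^+\Big)^2+\Big(H_2-3+\tfrac14(t-4)^+\Big)^2+(G_1-t)^2+(G_2-t)^2\dd t.
\]
With $\vartheta=\tau_n-1$, every solution satisfies
\begin{equation}
\label{contents}
\dot H_k=w_k\vartheta-1,\qquad G_k(t)=\min\Big\{6,\int_0^tw_k\dd s\Big\}.
\end{equation}
If $J=0$, then $w_1=w_2=1$ and hence $\dot H_1=\dot H_2$, which contradicts $J=0$. Thus every solution has positive cost.

We now show that the infimum is zero. For odd $j$, let $\nu$ be the $2/j$-periodic function which equals $1/2$ on $[0,1/j)$ and $3/2$ on $[1/j,2/j)$. Prescribe $\vartheta=1$ on $(0,1)\cup(3,4)$ and $\vartheta(t)=\nu(t-3)$ on $(4,5)$. Split $(1,3)$ into $j$ equal periods. Let $\vartheta=2$ in the first quarter of each period and $\vartheta=2/3$ in the rest.

The flows $w_k$ equal one until this oscillating batch arrives, at $t=3$ for consumer 1 and at $t=4$ for consumer 2. The batch consists of portions of volume $1/(2j)$ and $3/(2j)$. By \eqref{consumer} these are drawn at the rates $1/2$ and $3/2$, so each lasts for the time $1/j$. Hence $w_1(t)=\nu(t-3)$ on $(3,5)$ and $w_2(t)=\nu(t-4)$ on $(4,5)$.

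This $\vartheta$ comes from an admissible control. The initial content of the first pipe passes $n$ exactly during $(0,1)$. Set $\tau_\ns(t)=1+\vartheta(t')$, where $\int_t^{t'}w\dd s=2$, and $\tau_\ns(t)=2$ if there is no such $t'\le5$. Since $\tau_\nr=0$, the required power $P=w\tau_\ns$ lies in $[0,8]$. We take $P_p=1$.

On $(0,4)$ we have $w_k\vartheta\rightharpoonup1$ as $j\to\infty$. Because $j$ is odd, $w_2=2-w_1$ on $(4,5)$, where also $\vartheta=w_1$. On this interval we therefore have $w_1\vartheta\rightharpoonup5/4$ and $w_2\vartheta=3/4$. Finally, $w_k\rightharpoonup1$ on $(0,5)$. By \eqref{contents}, $J\to0$.

All variables of these solutions are bounded independently of $j$. After adding a sufficiently large box constraint on $y$, the general hypotheses of Theorem~\ref{thm:pde} hold. Nevertheless there is no optimal control for the price $\omega=0$.

\appendix

\section{Proof of Lemma~\ref{lem:alternative}}
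\label{app:A}

Choose compact sets $\mathscr C_\ell$ with $x_0\in\operatorname{int}\mathscr C_1$, $\mathscr C_\ell\subset\operatorname{int}\mathscr C_{\ell+1}$ and $\bigcup_\ell\mathscr C_\ell=\D$. Let $t^j_\ell$ be the first time at which $x^j$ meets $\partial\mathscr C_\ell$, and $t^j_\ell=t_f$ if there is none. Let $\chi^j_\ell$ be the indicator function of $[t_0,t^j_\ell]$, and put $x^j_\ell(t)=x^j(\min\{t,t^j_\ell\})$.

For fixed $\ell$, the functions $\chi^j_\ell y^j$ are bounded in $\Y$. In case (b) this follows from $y^j=-g_2u^j-g_3$. By the Cauchy--Schwarz inequality,
\[
|x^j_\ell(t'')-x^j_\ell(t')|\le c_\ell\|\mu_{\mathscr C_\ell}\|_{L^2(t',t'')}
\]
with $c_\ell$ independent of $j$. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence along which $u^j\rightharpoonup u\in\uad$ and, for all $\ell$,
\[
t^j_\ell\to t_\ell,\qquad x^j_\ell\to x_\ell\text{ uniformly},\qquad\chi^j_\ell y^j\rightharpoonup y_\ell\text{ in }\Y.
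\]
Let $\chi_\ell$ be the indicator function of $[t_0,t_\ell]$. By dominated convergence, $\chi^j_\ell f_i(\cdot,x^j_\ell)\to\chi_\ell f_i(\cdot,x_\ell)$ in $L^2$, and likewise for $g_i$. The product of a strongly and a weakly convergent sequence in $L^2$ converges weakly in $L^1$. Hence $\dot x^j_\ell\rightharpoonup\dot x_\ell$ in $L^1$, and $(x_\ell,y_\ell,u)$ is a solution on $[t_0,t_\ell]$. The solution with index $\ell+1$ extends the one with index $\ell$.

If, for some $\ell$, we have $t^j_\ell=t_f$ for infinitely many $j$, these $j$ give the first alternative. Otherwise $x_\ell(t_\ell)\in\partial\mathscr C_\ell$ for all $\ell$. These boundaries are disjoint, so $t_\ell$ increases strictly to some $t^*\le t_f$. The solutions then combine to an escaping solution on $[t_0,t^*)$. In case (a) we have $\|y_\ell\|_\Y\le\sup_j\|y^j\|_\Y$ for all $\ell$, which gives the last assertion.\qed

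\section{Proofs of Theorem~\ref{thm:state} and Lemma~\ref{lem:compact}}
\label{app:B}

We first record four consequences of Theorem~\ref{thm:boyer} on an interval $I=[t',t'']$. They concern the linear transport problem; cf.\ \cite{Rog}.

\medskip\noindent\emph{Bounds for traces.} Let $\Phi_M(v)=((|v|-M)^+)^2$. If $|\theta_e|\le M$, then \eqref{renorm} with $\Phi_M$ and the test functions $\xi$ and $V_e-\xi$ gives $|\theta_{e,n}|\le M$.

\medskip\noindent\emph{Outlet formula.} Let $m_e(t)=\int_{t'}^tq_e\dd s$. If $q_e>0$ a.e.\ and $m_e(t'')\le V_e$, then
\begin{equation}
\label{outlet}
\theta_{e,e_+}(t)=\ee^{-\kappa_e(t-t')}\,\theta_e(t',V_e-m_e(t))\quad\text{f.a.a. }t\in I.
\end{equation}
Indeed, take $\Phi(v)=v$ and $\varphi=\ee^{\kappa_e(t-t')}\phi(\xi-m_e(t))$ with $\phi\in C_c^\infty(V_e-m_e(t''),V_e)$. This test function is justified by approximating $m_e$ in $W^{1,1}$ by smooth functions. We obtain
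\[
\int_Iq_e\,\ee^{\kappa_e(t-t')}\theta_{e,e_+}\,\phi(V_e-m_e)\dd t=\int_0^{V_e}\theta_e(t')\phi\dd\xi=\int_Iq_e\,\theta_e(t',V_e-m_e)\,\phi(V_e-m_e)\dd t.
\]
As $m_e$ is a homeomorphism, the functions $\phi(V_e-m_e)$ are dense in $C_0(t',t'')$. This proves \eqref{outlet}.

\medskip\noindent\emph{Energy identity and maximum principle.} By \eqref{mass}, \eqref{mix} and the boundary condition in \eqref{transport},
\[
\sum_{e\ni n}q_{e,n}\Phi(\theta_{e,n})=d_n\Phi(\tau_n)+\sum_{e\ni n}q^+_{e,n}\big(\Phi(\theta_{e,n})-\Phi(\tau_n)-\Phi'(\tau_n)(\theta_{e,n}-\tau_n)\big).
\]
The last sum is non-negative for convex $\Phi$. We sum \eqref{renorm} with $\varphi=1$ over one of the two parts. For $\Phi(v)=v^2$, with all sums and $L^2$ norms restricted to that part, we get
\begin{equation}
\label{energy}
\begin{aligned}
\|\theta(t)\|^2&+\int_{t'}^t2\sum_e\kappa_e\|\theta_e\|^2+\sum_{e,n}q_{e,n}^+(\theta_{e,n}-\tau_n)^2+\sum_nd_n^+\tau_n^2\dd s\\
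&=\|\theta(t')\|^2+\int_{t'}^t\sum_nd_n^-\tau_n^2\dd s.
\end{aligned}
\end{equation}
The choice $\Phi=\Phi_M$ gives a maximum principle. If $|\theta(t')|\le M$ on a part, and $|\tau_n|\le M$ at its nodes with $d_n<0$, then $|\theta|\le M$ on that part.

\medskip\noindent\emph{Weak limits.} Let $q_e^j\to q_e$ in $L^1(I)$. Let the functions $\theta^j_e$ and $\theta^j_{e,n}$ be uniformly bounded. Suppose that they satisfy \eqref{renorm} for $\Phi(v)=v$ and each smooth $\varphi=\varphi(\xi)$, up to errors which tend to zero uniformly over the subintervals of $I$. Up to these errors, the functions $t\mapsto\int\theta_e^j(t)\varphi\dd\xi$ are equicontinuous. Along a subsequence, $\theta^j_e(t)\rightharpoonup\theta_e(t)$ in $L^2$ for every $t$, the boundary values converge weakly-$*$, and the identity passes to the limit. So $\theta_e$ is a weakly continuous bounded solution of the transport equation. The test functions $\xi$ and $V_e-\xi$ identify the limits of the boundary values with its traces on $\{q_e\ne0\}$.

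\begin{proof}[Proof of Theorem~\ref{thm:state}]
1) Suppose that two solutions agree at $t'$, and that both satisfy $m_{e_k}(t'')\le V_{e_k}$ for all $k$. Finitely many such intervals cover $[t_0,t_1]$, so it suffices to prove that they agree on $I$.

Fix $k$, and write $m=m_{e_k}$, $\kappa=\kappa_{e_k}$ and $\psi(\zeta)=\theta_{e_k}(t',V_{e_k}-\zeta)$. By \eqref{outlet} and \eqref{consumer},
\begin{equation}
\label{volume}
\dot m(t)\big(\ee^{-\kappa(t-t')}\psi(m(t))-\delta\big)=Q_k(t).
\end{equation}
Since $\psi$ is only measurable, we use the delivered volume as the independent variable. Define the delivered heat $S$ by $S(m(t))=\int_{t'}^tQ_k\dd s$. Let $\mathsf t$ be the inverse of $I\ni t\mapsto\int_{t'}^tQ_k\dd s$, extended to $\R$ by constants. It is Lipschitz. Integrating \eqref{volume} and substituting $\zeta=m(t)$ shows that $S$ is absolutely continuous and
\begin{equation}
\label{heat}
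S'(\zeta)=\ee^{-\kappa(\mathsf t(S(\zeta))-t')}\psi(\zeta)-\delta,\qquad S(0)=0.
\end{equation}
The right-hand side is bounded, measurable in $\zeta$ and uniformly Lipschitz in $S$. By Carath\'eodory's theorem \cite[Appendix~C]{Son}, \eqref{heat} has exactly one solution. As $S$ is strictly increasing on the range of $m$, it determines $m$.

By Lemma~\ref{lem:hydraulics} and \eqref{pump}, the two solutions thus have the same $q$ and $p$. Apply \eqref{energy} to the difference of their temperatures. On the return part it shows that $\theta$ and $\tau_\nr$ agree. Then $\tau_\ns$ agrees by \eqref{plant}, and \eqref{energy} shows that $\theta$ agrees on the forward part. The claim on $\tau_n$ follows from \eqref{mix}.

2) Choose $\Delta$ such that $\overline Q\Delta\le\varepsilon^2/2$ and $\ee^{-\kappa_e\Delta}(\delta+\varepsilon)\ge\delta+\varepsilon/2$ for all $e$. Let $t'=t_0$ and $t''=\min\{t_0+\Delta,t_f\}$. On $[0,\varepsilon]$ the solution of \eqref{heat} satisfies $\varepsilon/2\le S'\le\|\theta^0\|_\infty-\delta$, and so $S(\varepsilon)\ge\int_IQ_k\dd t$. Hence $m(t)=S^{-1}(\int_{t_0}^tQ_k\dd s)$ is a bi-Lipschitz solution of \eqref{volume} on $I$ with $m\le\varepsilon$. Put $w_k=\dot m$, and define $q,p$ by Lemma~\ref{lem:hydraulics} and \eqref{pump}.

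With these flows fixed, solve the linear system formed by \eqref{upwind}, \eqref{mix}, \eqref{plant} and $\tau_{b_k}=\delta$. Set $\tau_n=0$ at nodes without flow. By \eqref{weights} and the comparison principle, applied first to the return part and then to the forward part, all temperatures are bounded independently of $h$. As the boundary value at $n$, take the adjacent cell value if $q_{e,n}>0$ and $\tau_n$ otherwise.

Multiply \eqref{upwind} by the cell averages of a smooth $\varphi(\xi)$ and sum by parts. This gives \eqref{renorm} for $\Phi(v)=v$, up to an error $O(h)$. The node conditions are linear with coefficients independent of $h$. A weak limit as $h\to0$ therefore satisfies them and solves \eqref{transport}. The remaining equation in \eqref{consumer} follows from \eqref{outlet} and \eqref{volume}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
We may assume $(y^j,u^j)\rightharpoonup(y,u)$ in $L^2$, with $u\in\uad$. Since $(w^j)$ is bounded in $L^2$, there is a finite partition of $[t_0,t_f]$ into intervals $I=[t',t'']$ with $\int_Iw^j\dd t\le\min_eV_e$ for all $j$. We argue by induction over these intervals. Assume that $|\theta^j(t')|\le M$ for some $M\ge\delta$, and that $\theta^j(t')\to\theta(t')$ in $L^2(\Omega)$.

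\emph{Step 1: The flows converge strongly.} Fix $k$ and use the notation of \eqref{volume}. By \eqref{outlet},
\[
\tau^j_{a_k}=\ee^{-\kappa(t-t')}\psi^j(m^j)\le M.
\]
So $w_k^j\ge c:=\underline Q/M$ on $I$, and the weak limit $w_k$ has the same lower bound. Moreover, $m^j\to m$ uniformly. Substitution gives $\|\chi\circ m^j\|_{L^2(I)}\le c^{-1/2}\|\chi\|_{L^2}$ for every $\chi\in L^2(0,V_{e_k})$, and likewise for $m$. For continuous $\chi$ it follows that
\[
\|\psi^j\circ m^j-\psi\circ m\|_{L^2(I)}\le c^{-1/2}\big(\|\psi^j-\chi\|_{L^2}+\|\psi-\chi\|_{L^2}\big)+\|\chi\circ m^j-\chi\circ m\|_{L^2(I)}.
\]
Letting $j\to\infty$ and then $\chi\to\psi$, we find $\tau^j_{a_k}\to\tau_{a_k}$ in $L^2(I)$.

The equation $w_k^j(\tau^j_{a_k}-\delta)=Q_k$ now passes to the limit. In particular, $\tau_{a_k}>\delta$ a.e. Therefore $w^j_k=Q_k/(\tau^j_{a_k}-\delta)\to w_k$ in measure. By \eqref{friction} and the bound on the pressures, $(w^j_k)$ is bounded in $L^4$. Vitali's theorem gives $w^j_k\to w_k$ in $L^2(I)$, and Lemma~\ref{lem:hydraulics} gives $q^j\to q$ in $L^2(I)$.

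\emph{Step 2: The limit is a solution.} By the maximum principle, $|\theta^j|\le M$ on the return part, and hence $|\tau^j_\nr|\le M$. By \eqref{plant}, $|\tau^j_\ns|\le M+P^j/c$, which is uniformly bounded. So $\theta^j$ and its traces are uniformly bounded on the forward part as well. We pass to a weak limit $\theta$ as described above. Every product in \eqref{alg} and in the boundary condition has one factor that converges strongly and one that converges weakly in $L^2(I)$. Thus $(\theta,y,u)$ is a solution on $I$.

\emph{Step 3: The temperatures converge strongly.} We use the energy argument of DiPerna and Lions \cite{DL}; cf.\ \cite[Theorem~10]{Rog}. Identity \eqref{energy} holds for every $j$ and for the limit. Each term on its left-hand side is lower semi-continuous along our sequence. For the boundary terms, note that $((q^j_{e,n})^+)^{1/2}(\theta^j_{e,n}-\tau^j_n)$ and $((d^j_n)^+)^{1/2}\tau^j_n$ converge weakly in $L^1$, and that the $L^2$ norm is lower semi-continuous for this convergence. Consequently, if the right-hand side converges to that of the limit, then so does each term on the left.

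On the return part the last integrand in \eqref{energy} is $\delta^2w^j$, so the right-hand side converges. We obtain $\|\theta^j(t)\|\to\|\theta(t)\|$, and hence strong convergence, for all $t\in I$. We also obtain $\int_Iw^j(\tau^j_\nr)^2\dd t\to\int_Iw\tau_\nr^2\dd t$. Expanding the square gives $\int_Iw^j(\tau^j_\nr-\tau_\nr)^2\dd t\to0$, so $\tau^j_\nr\to\tau_\nr$ in $L^2(I)$.

Under either hypothesis of the lemma, the uniformly bounded functions $\tau_\ns^j=\tau^j_\nr+P^j/w^j$ now converge in measure. On the forward part the last integrand in \eqref{energy} is $w^j(\tau^j_\ns)^2$, so the right-hand side converges there too. Thus $\theta^j(t)\to\theta(t)$ in $L^2(\Omega)$ for all $t\in I$. Together with the uniform bound from Step 2, this is the induction hypothesis at $t''$.
\end{proof}

\section{Proof of Lemma~\ref{lem:error}}
\label{app:C}

The constants $C$ below depend on $B$ and the data, but not on $u$, $t_1$ or $h\le1$. Orient all pipes in the direction of the flow, so that each $q_e$ is a non-empty sum of consumer flows. Let $\sigma=(\sigma_e)$ be the vector of the outlet temperatures of the pipes, and put $z_k=\sigma_{e_k}-\delta$. In both models, \eqref{alg} expresses $(q,p-p_d,\tau)$ by the same locally Lipschitz function of $(\sigma,Q,u)$ on $\{\min_kz_k>0\}$. The components $q$ and $\tau$ depend on $u$ only through $P$.

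\medskip
1) Split $[t_0,t_1]$ into at most $C$ intervals $[t',t'']$ on which $\int w\dd t\le\min_eV_e$. Assume inductively that $\theta(t')$ is consistent at $t'$, that it is bounded and Lipschitz on each pipe with constant $C$, and that $z_k(t')\ge1/C$.

Formula \eqref{outlet} holds for every pipe. So $|\sigma|\le C$, and $z_k$ is absolutely continuous with $|\dot z_k|\le C(1+w_k)$. As $w_kz_k\ge\underline Q$, we get
\[
|\dot z_k|\le C(1+w_k)w_k\,z_k.
\]
Gronwall's lemma and $\|w\|_{L^2}\le B$ give $z_k\ge1/C$. Therefore $1/C\le q_e\le C$, and $\sigma$, $q$, $\tau$ are bounded and Lipschitz in time with constant $C$.

Define $\Psi_e=\theta_e(t')$ on $[0,V_e]$ and $\Psi_e(-m_e(t))=\ee^{\kappa_e(t-t')}\tau_{e_-}(t)$ for $t\in[t',t'']$. Extend $\Psi_e$ to $\R$ by constants. By consistency it is continuous at $0$, and so it is Lipschitz with constant $C$. We have
\begin{equation}
\label{profile}
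\theta_e(t,\xi)=\ee^{-\kappa_e(t-t')}\Psi_e(\xi-m_e(t)).
\end{equation}
Indeed, both sides solve the transport equation with the same initial and inflow values, and \eqref{renorm} with $\Phi(v)=v^2$ applies to their difference. This gives the induction hypothesis at $t''$. The extension follows from Theorem~\ref{thm:state}-2), applied at $t_1$ with $\varepsilon=1/C$.

\medskip
2) Fix $c=1/C$ with $z_k\ge2c$ on $[t_0,t_1]$. At $t_0$ the error is $O(h)$. For small $h$ we follow the discrete solution as long as $\max_e|\sigma^h_e-\sigma_e|\le c$. During this time it cannot escape, by Lemma~\ref{lem:network}-3), and
\begin{equation}
\label{boot}
w,w^h\le W,\qquad|\tau^h|\le C,\qquad|y^h-y|\le C|\sigma^h-\sigma|,
\end{equation}
where $W$ depends only on $B$ and the data. Split $[t_0,t_1]$ into at most $C$ intervals $[t',t'']$ of length at most $\min_eV_e/(2W)$. On each of them \eqref{profile} holds. Assume inductively that $\|x^h(t')-\theta(t')\|_{L^\infty}\le C\sqrt h$.

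As is customary for monotone schemes, we mollify $\Psi_e$ at the scale $\sqrt h$. The result $\Psi^h_e$ satisfies $|\Psi_e^h-\Psi_e|\le C\sqrt h$ and $|(\Psi_e^h)''|\le C/\sqrt h$. Put $m^h_e(t)=\int_{t'}^tq_e^h\dd s$ and
\[
\varepsilon_i(t)=\ee^{\kappa_e(t-t')}x^h_{e,i}(t)-\Psi_e^h(ih_e-m_e^h(t)),\qquad i=0,\dots,N_e.
\]
By \eqref{upwind} and Taylor's formula,
\[
\dot\varepsilon_i=q_e^h\Big(\frac{\varepsilon_{i-1}-\varepsilon_i}{h_e}+r_i\Big),\qquad|r_i|\le C\sqrt h,\qquad i=1,\dots,N_e.
\]
Let $\pi_i(t)$ be the probability that a Poisson variable with mean $m^h_e(t)/h_e$ is at least $i$. These functions solve the same system with $r_i=0$, $\pi_0=1$ and $\pi_i(t')=0$ for $i\ge1$. The comparison principle yields
\begin{equation}
\label{duhamel}
|\varepsilon_i(t)|\le C\sqrt h+\pi_i(t)\sup_{[t',t]}|\varepsilon_0|.
\end{equation}
The mean is at most $N_e/2$, so Chebyshev's inequality gives $\pi_{N_e}\le2/N_e\le Ch$. By \eqref{boot} we have $|\varepsilon_0|\le C$, and thus $|\varepsilon_{N_e}|\le C\sqrt h$. With \eqref{profile} and \eqref{boot} this implies, for every $e$,
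\[
|\sigma^h_e(t)-\sigma_e(t)|\le C\sqrt h+C|m^h_e(t)-m_e(t)|\le C\sqrt h+C\int_{t'}^t|\sigma^h-\sigma|\dd s.
\]
By Gronwall's lemma, $\sigma^h-\sigma=O(\sqrt h)$. The same bound follows for $y^h-y$, for $m_e^h-m_e$, and hence for $\varepsilon_0$. A second use of \eqref{duhamel} gives $\|x^h(t)-\theta(t)\|_{L^\infty}\le C\sqrt h$, which completes the induction. Finally, choose $h_0$ so small that the resulting bound on $|\sigma^h-\sigma|$ is less than $c$. Then the discrete solution is followed up to $t_1$.\qed

\end{document}
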